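# Asynchronous Belief Propagation Can Be Far Slower than Waiting: Time to Reach the Cramér–Rao Bound in Linearized Clock Synchronization with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Wu proposed an asynchronous belief propagation algorithm for estimating clock skews and offsets. In simulations with 25 nodes it reached the Cramér–Rao bound (CRB) within a few iterations, and sooner than the synchronous algorithm, which waits for lost packets. We determine how far these observations extend. We use the linearized model with identical links, one reference node and non-informative priors. Packets are delivered independently with a fixed probability $p\in(0,1)$, and our statements hold with high probability as the number $M$ of nodes grows.

On every connected network, the asynchronous algorithm comes within any fixed factor $1+\eta$ of the CRB in $O(p^{-1}H\log M)$ slots, where $H$ is the largest expected time for a random walk to hit the reference. This order is attained. On random geometric networks in the unit square whose range $r$ satisfies $Mr^2\ge\log^4M$, the mean-square error of every node exceeds the CRB by a constant factor for $\Omega(M)$ slots. This includes the complete graph, on which the synchronous algorithm needs only $O(\log M)$ slots. We also construct bounded-degree networks on which the synchronous time is polylogarithmic and the asynchronous time is $\Omega(M)$, and dense networks on which the two times are $O(M\log M)$ and $\Omega(M^3)$.

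**Index Terms:** Clock synchronization, belief propagation, packet loss, convergence time, lower bound.

## I. Introduction

The nodes of a wireless sensor network can compare their clocks only with those of their neighbors, and every comparison is noisy. Gaussian belief propagation (BP) combines these comparisons without a spanning tree or a fusion center. Leng and Wu [2] used it for clock offsets. Du and Wu [1] and Etzlinger *et al.* [3] used it for skews and offsets together.

In the asynchronous algorithm of [1], a node does not wait for a lost packet but continues with the last message it received. The analysis in [1] concerns the limit of this iteration. Speed is assessed there by simulation: even when only a fifth of the packets arrive, the mean-square error (MSE) reaches the CRB in about ten iterations, well ahead of the synchronous algorithm.

The theory of Gaussian BP falls into two classes. The first asks whether the messages converge and describes their fixed points [4]–[6]. The second bounds the rate of convergence without packet loss. Moallemi and Van Roy [7] treat averaging on regular graphs, and Yang *et al.* [8] give a geometric rate for scalar edge measurements. The closest work is that of Rebeschini and Tatikonda [9]. They express the error of synchronous min-sum for Laplacian systems through random walks on the computation tree, a viewpoint that we adopt. On schedules, Elidan *et al.* [10] show under a contraction hypothesis that a round-robin schedule has a rate guarantee at least as good as the synchronous one. We know of no earlier lower bound on the time that BP with packet loss needs to approach the CRB.

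That time depends on how the iteration starts as well as on its asymptotic rate. BP counts the echoes of a message around cycles as independent evidence. The first estimate to enter a region with many cycles is therefore soon held with great confidence, and measurements that arrive slightly later correct it very slowly. Waiting makes measurements at the same hop distance arrive together, whereas packet loss makes them race.

Consider the linearized model with identical links and independent losses (Sections II and III). Let $T_a$ and $T_s$ be the numbers of slots after which the asynchronous and synchronous algorithms stay within a fixed factor $1+\eta\le2$ of the CRB at all nodes. We prove the following, with high probability.

1) On every connected network, $T_a=O(p^{-1}H\log M)$ (Theorem 1).

2) On random geometric networks, the family simulated in [1], suppose that $Mr^2\ge\log^4M$. Then at every node $v$ and every slot $t$, the ratio of MSE to CRB is at least
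$$1+\frac{1-p}{p}\,\frac{d_v}{d_1+d_v}\,e^{-2pt/H}-o(1).$$
Here $H=\Theta(M)$, and $d_v$ and $d_1$ are the degrees of $v$ and of the reference (Theorem 2). On the complete graph, by contrast, $T_s=O(\log M)$.

3) The bound in 1) is attained up to an absolute constant. The worst case of $T_a$ is $M^3$ and the worst case of $T_a/T_s$ is $M^2$, both up to logarithmic factors (Theorem 3 and Section V).

Section II gives the model. Section III describes the algorithms and their computation trees. Section IV proves the bounds, Section V lists extremal examples, and Section VI concludes.

*Notations*: Logarithms are natural unless a base is shown. "With high probability" (w.h.p.) means with probability tending to one as $M\to\infty$ with $p$ fixed. The constants $c,C>0$ and those implicit in $O(\cdot)$ may depend on $p$ unless they are called absolute. $\mathrm{Bin}(t,p)$ is a binomial random variable. Random walks are simple unless conductances are specified.

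## II. System Model

The network is a connected simple graph $G=(\mathcal V,\mathcal E)$ with $M$ nodes, and node 1 is the reference. Node $i$ has clock skew $\alpha_i$ and offset $\theta_i$. In [1], $N$ rounds of two-way time-stamp exchange on a link give
$$A_{j,i}\beta_j+A_{i,j}\beta_i=z_{j,i},\qquad \beta_i=[1/\alpha_i,\ \theta_i/\alpha_i]^T.$$
The $N\times2$ matrices hold the time stamps, and $z_{j,i}$ is white Gaussian noise. Write $\beta_i=[1,0]^T+x_i$, so that $x_1=0$ and, to first order, $x_i=[1-\alpha_i,\ \theta_i]^T$.

We make two assumptions.

* *The model is linearized.* Where $A_{j,i}$ and $-A_{i,j}$ multiply the small vectors $x_j$ and $x_i$, they are replaced by their nominal value $A$. Its $n$th row is $[2s_n,-2]$, where $s_n$ is the midpoint of round $n$.
* *The links are identical.* The noise variance and the times $s_1,\dots,s_N$, which are not all equal, are the same on every link.

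The data of a link then reduce to the sufficient statistic
$$y_{ij}=-y_{ji}=x_i-x_j+w_{ij}.\tag{1}$$
The noises are independent across links, with law $\mathcal N(0,W^{-1})$ for one matrix $W\propto A^TA$.

A *flow* is an antisymmetric function on directed links, and $\|f\|^2$ is its sum of squares over undirected links. A *circulation* is a flow with zero divergence at every node. If $f$ is a unit flow from $v$ to node 1, then $\sum_{\{i,j\}\in\mathcal E}f(i,j)y_{ij}$ is an unbiased estimate of $x_v$ with covariance $\|f\|^2W^{-1}$.

The maximum likelihood estimate corresponds to the unit electrical current $f_v^*$. The CRB is $R_vW^{-1}$, where $R_v=\|f^*_v\|^2$ is the effective resistance between $v$ and node 1 [11], [12]. Since $f_v^*$ is orthogonal to every circulation,
$$\|f\|^2=R_v+\|f-f_v^*\|^2.\tag{2}$$

Let $\tau$ be the time at which a random walk on $G$ hits node 1. Put $h_v=\mathbb E_v\tau$ and $H=\max_vh_v$, and let $D$ be the largest hop distance to node 1. We use the following standard facts [14, Ch. 2].

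* $f_v^*(i,j)$ is the expected net number of crossings of $(i,j)$ by the walk from $v$ up to time $\tau$.
* In particular, $f_v^*(j,1)$ is the probability that this walk enters node 1 from $j$. It equals the potential at $j$ and is at most $R_j$.
* $h_v$ is the degree-weighted sum of the potentials of $f_v^*$, so $h_v\le2|\mathcal E|R_v$. Hence $H\le2|\mathcal E|D\le M^3$.

## III. Asynchronous Distributed Estimation

### A. Message Updates

Take non-informative priors at all nodes except the reference, as in the simulations of [1]. In model (1), the message from $j$ to $i$ then has information matrix $q_{j\to i}W$ for a scalar $q_{j\to i}$, and mean $\gamma_{j\to i}$. The updates of [1] become
$$q_{j\to i}=\frac{S}{1+S},\qquad \gamma_{j\to i}=y_{ij}+\frac1S\sum_{l\ne i}q_{l\to j}\gamma_{l\to j},\qquad S=\sum_{l\ne i}q_{l\to j},\tag{3}$$
where $l$ ranges over the neighbors of $j$. A message with $q=0$ carries no mean. The reference always sends $q_{1\to i}=1$ and $\gamma_{1\to i}=y_{i1}$. Initially every stored $q$ is zero. The estimate at $v$ is the $q$-weighted average of the means stored at $v$.

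In each slot $t=1,2,\dots$, each directed link delivers its packet with probability $p$. Deliveries are independent of each other and of the data.

* In the *asynchronous algorithm*, each node computes (3) in slot $t$ from what it stored at the end of slot $t-1$. A receiver keeps the last message delivered on each link. We write $q_{j\to i}(t)$ for the value stored at the end of slot $t$. It is nondecreasing in $t$ by induction, because its update is monotone and starts from zero.
* In the *synchronous algorithm*, the messages of an iteration are repeated until all of them have been delivered. Its estimates after $t$ iterations are those of the asynchronous algorithm with $p=1$ after $t$ slots.

Given the loss pattern, the estimate at $v$ corresponds to a unit flow $f_{v,t}$ (Lemma 1). The ratio of its MSE to the CRB is therefore the same for skew and offset, namely
$$\rho_v(t)=\|f_{v,t}\|^2/R_v\ \ge1.$$
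We set $\rho_v(t)=\infty$ while $v$ has no information. For $0<\eta\le1$, let $T_a(\eta)$ be the first slot from which the asynchronous algorithm satisfies $\rho_v\le1+\eta$ for all $v\neq1$ at all later times. Define $T_s(\eta)$ likewise for the synchronous algorithm, also in slots.

Put $B=\lceil10p^{-1}\log M\rceil$ and $b=\lceil\log_2M\rceil+1$. Let $\mathcal G$ be the event that, during the first $M^5$ slots, every directed link delivers at least once in any $B$ consecutive slots. A union bound gives $\Pr(\mathcal G)\ge1-M^{-3}$. On $\mathcal G$, each synchronous iteration in that period takes at most $B$ slots.

### B. The Computation Tree

We use the computation tree of [13], [9], with time labels added. Fix $v\ne1$ and $t$. Let $\mathcal T_\infty$ be the tree of non-backtracking walks that start at $v$ and stop if they reach node 1. Each vertex of this tree is a *copy* of the last node of its walk. Copies of node 1 are *sinks*.

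The computation tree $\mathcal T\subseteq\mathcal T_\infty$ is defined recursively. Its root has *label* $t$. Let $u\in\mathcal T$ be a copy of $i$ with label $\ell$, and let its child $u'$ be a copy of $j$. Then $u'\in\mathcal T$ if and only if the link $j\to i$ delivered in some slot up to $\ell$. If $\ell'$ is the last such slot, then $u'$ has label $\ell'-1$ and the edge $uu'$ has *value* $q_{j\to i}(\ell)$.

A vertex is *complete* if all its children in $\mathcal T_\infty$ belong to $\mathcal T$. Labels decrease strictly down the tree. On $\mathcal G$, a vertex with label $\ell\in[B,M^5]$ is complete, and its children have labels at least $\ell-B$.

**Lemma 1.** The computation tree has the following properties.

Property i): A random walk on $\mathcal T$ started at $u'$ hits a sink before the parent $u$ with probability equal to the value of $uu'$.

Property ii): Node $v$ has an estimate if and only if $\mathcal T$ contains a sink. In that case, run a random walk from the root until it is absorbed at a sink, and call the tree path from the root to that sink the *information path*. Then $f_{v,t}(i,j)$ is the expected net number of crossings of $(i,j)$ by this path. The path is a Markov chain that chooses a child with probability proportional to the edge value. From any of its vertices it continues as the information path of the subtree below that vertex.

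Property iii): For $0\le\ell\le t$, a given vertex of $\mathcal T_\infty$ at depth $m$ belongs to $\mathcal T$ and has label at least $\ell$ with probability $\Pr(\mathrm{Bin}(t-\ell,p)\ge m)$.

*Proof*: Give each edge unit conductance and ground the sinks. The recursion for $q$ in (3) is the series-parallel rule. By induction, the value of $uu'$ is the conductance from $u$ to the sinks through that edge, and $S$ is the conductance from $u'$ to the sinks below it. The walk from $u'$ is absorbed before it visits $u$ with probability $S/(1+S)$, which gives i).

A unit current from the root splits at each vertex in proportion to the edge values. The current into a sink is the probability of absorption there. Unrolling the recursion for $\gamma$ in (3) gives the same weights, which proves ii).

For iii), scan the slots $t,t-1,\dots,\ell+1$. In each slot inspect the current link of the given walk, and move to the next link if it delivered. Each slot is inspected once, so the outcomes are independent. ∎

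By Property i), a walk climbs $s$ consecutive edges of value at least $1/3$ before absorption with probability at most $(2/3)^s$. The next lemma shows that cycles produce such values quickly, however little true information is available.

**Lemma 2.** Let $M\ge8$ and $t\le M^5$, and assume $\mathcal G$. Let $\mathcal K$ be a connected subgraph of $G$ with minimum degree at least 3, and let $g\in\mathcal K$. Suppose that every copy of $g$ with label at least $\ell_0\ge0$ has a descending path of length at most $M$ to a sink. Let $u$ be a copy of $j\in\mathcal K$ with label at least
$$\ell_0+B\big(\operatorname{dist}_{\mathcal K}(j,g)+5b\big).$$
Then every edge from $u$ to a child along a link of $\mathcal K$ has value at least $1/3$. Without losses, the same holds with $B=1$ for all $t$.

*Proof*: We first show that a non-backtracking walk in $\mathcal K$ ending at $w$ can be continued to $g$ in at most $2b+\operatorname{dist}_{\mathcal K}(w,g)$ steps. Unless one of them meets $g$, there are at least $2^b>M$ continuations of length $b$, so two of them end at the same node. After their common final segment is removed, they enter some node $w'$ from different neighbors. One of the two can then follow a shortest path from $w'$ to $g$ without backtracking. This proves the claim.

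Let $u'$ be the child in question. Descend $b+1$ levels from $u'$ within $\mathcal K$ in all possible ways, and continue each branch to $g$ as above. The total depth below $u$ is at most $\operatorname{dist}_{\mathcal K}(j,g)+4b+4$, and $b\ge4$. All these vertices therefore lie in $\mathcal T$, and the final copies of $g$ have labels at least $\ell_0$.

Thus every vertex $b+1$ levels below $u'$ in this descent has resistance at most $2b+2M\le4M$ to the sinks below it. Every non-sink vertex in the descent has at least two children, so moving up one level replaces a resistance bound $R$ by $(1+R)/2$. The resistance below $u'$ is at most $1+4M/2^{b+1}\le2$. Hence the value of $uu'$ is at least $1/3$. ∎

## IV. Convergence Time Analysis

We begin with the upper bound against which the lower bounds will be measured.

**Theorem 1.** There is an absolute constant $C$ such that, in model (1), for every connected network and all $p,\eta\in(0,1]$,
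$$T_a(\eta)\le C\,\frac Hp\log\frac M{p\eta}$$
with probability at least $1-1/M$.

*Proof*: A random walk on $\mathcal T_\infty$ projects to a random walk on $G$ stopped at node 1. The expected net crossings of the tree path to its sink are therefore $f_v^*$. Couple it with the walk on $\mathcal T$ until it visits an incomplete vertex, and let $F$ be the event that this happens before absorption.

Outside $F$, the two walks end at the same sink. Their tree paths have lengths at most $\tau$ and $t$, so
$$\|f_{v,t}-f_v^*\|\le Z_{v,t}:=\mathbb E\big[(t+\tau)\mathbf 1_F\mid\text{losses}\big].$$
If $\mathcal T$ has no sink, then $F$ is certain and $Z_{v,t}\ge1$.

Markov's inequality, applied to blocks of $\lceil2H\rceil$ steps, gives $\Pr(\tau>n)\le2\cdot2^{-n/(3H)}$. Hence $\mathbb E\tau^2\le CH^2$. If $\tau\le pt/2$, the visited vertices have at most $Mt$ children, all of depth at most $pt/2$. The walk on $\mathcal T_\infty$ is independent of the losses. By Property iii) and the Chernoff bound, each of these children is missing from $\mathcal T$ with probability at most $e^{-pt/8}$. Therefore
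$$\Pr(F)\le2\cdot2^{-pt/(6H)}+Mt\,e^{-pt/8}.$$
The Cauchy–Schwarz inequality and $1\le H\le M^3$ now give
$$\mathbb EZ_{v,t}\le CM^4t^2e^{-pt/(18H)}.$$

Since $R_v\ge1/M$, (2) shows that $Z_{v,t}\le\sqrt{\eta/M}$ implies $\rho_v(t)\le1+\eta$. Apply Markov's inequality to $Z_{v,t}$, and sum over all $v$ and all $t$ beyond the stated bound. The sum is at most $1/M$ when the constant is large enough. ∎

We turn to the networks used in [1]. A *random geometric network* has $M$ independent uniform nodes in the unit square, with a link between any two at distance at most $r\le\sqrt2$. Write $\bar d=Mr^2$ and $\delta=(\log M)/\bar d$. The following estimates are of the kind developed in [15], [16], and the Appendix proves them in the form we need.

**Lemma 3.** If $\bar d\ge\log^4M$, then w.h.p. all degrees are $\Theta(\bar d)$, any two adjacent nodes have $\Omega(\bar d)$ common neighbors, and $D=O(1/r)$. Moreover, uniformly in $v\ne1$,
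$$R_v\le(1+o(1))\Big(\frac1{d_1}+\frac1{d_v}\Big),\qquad h_v=(1+O(\delta))\frac{2|\mathcal E|}{d_1}.$$
In particular, $H=\Theta(M)$.

**Theorem 2.** Fix $p\in(0,1)$ and consider model (1) on a random geometric network with $Mr^2\ge\log^4M$.

i) W.h.p., simultaneously for all $v\ne1$ and all $t$, the asynchronous algorithm satisfies
$$\rho_v(t)\ge1+\frac{1-p}{p}\,\frac{d_v}{d_1+d_v}\,e^{-2pt/H}-o(1).\tag{4}$$

ii) On the complete graph ($r=\sqrt2$), the synchronous algorithm has $\rho_v=1+O(1/M)$ at every node from its second iteration on.

*Proof*: Fix a network as in Lemma 3 and assume $\mathcal G$. Note that $\delta\le\log^{-3}M$. We may suppose that $t\le M\log\log M$, since otherwise (4) follows from $\rho_v\ge1$. The inequality $h_j\le n+H\Pr_j(\tau>n)$ and Lemma 3 give
$$\Pr\nolimits_j(\tau\le n)\le C\delta+n/H\qquad(j\ne1).\tag{5}$$

*Step 1: early and late links.* Call a link of the reference *early* if it delivers the reference's packet in slot 1, and *late* otherwise. W.h.p. the following three statements hold.

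(a) There are $(p+o(1))d_1$ early links.

(b) Uniformly in $v$, the total of $f_v^*$ on the late links is $1-p+o(1)$. Indeed, the numbers $f_v^*(j,1)$ are nonnegative, sum to one, and are at most $R_j=O(1/\bar d)$. Hoeffding's inequality and a union bound apply.

(c) From the end of slot 2 on, each neighbor $j$ of node 1 stores $\Omega(\bar d)$ messages with $q\ge1/2$. Indeed, each common neighbor of $1$ and $j$ supplies such a message in slot 2 independently with probability $p^2$, and stored values never decrease.

*Step 2: late links have little weight at small labels.* Put $t_1=\lfloor M/\log M\rfloor$. We claim that an information path started at any non-sink vertex with label at most $t_1$ ends through a late link with probability $o(1)$, uniformly. For this to happen, the last non-sink vertex of the path must have label at least 2. Call that label the *exit label*.

Let $\ell_*=60Bb$. By (c), from any vertex with label at least 2 the path moves to a sink with probability $O(1/\bar d)$. Labels decrease strictly, so the exit label lies in $[2,\ell_*]$ with probability $O(\ell_*/\bar d)=o(1)$.

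Cover $(\ell_*,t_1]$ by consecutive windows $(\ell,\ell+s]$ with $s=\lfloor\ell/(6B)\rfloor\ge10b$. There are $O(\log^2M)$ windows, of total length at most $2t_1$. Fix one of them. Let $u$ be the first vertex of the path that has its label in the window and is a copy of a neighbor $j$ of node 1. If the exit label lies in the window, then $u$ exists and the path ends within $s$ levels of $u$. By Property ii), we must bound the probability that a walk on the subtree below $u$ is absorbed within $s$ levels.

In the first $2s$ levels below $u$, every vertex is a copy of a node within $2s+1$ hops of node 1, and its label is at least $2\ell/3\ge B(2s+1+5b)$. These vertices are complete. Their edges have value at least $1/3$, by Lemma 2 with $\mathcal K=G$, $g=1$ and $\ell_0=0$.

Until it reaches level $2s$, the walk can thus be coupled with the walk on the full tree $\mathcal T_\infty$ of $j$, except that $u$ may lack one edge. The latter walk visits its root at most twice on average, so it uses that edge with probability $O(1/\bar d)$. Otherwise, absorption within $s$ levels requires one of three events.

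* The walk on the full tree is absorbed within $12s$ steps. By (5), this has probability at most $C\delta+12s/H$.
* It survives $12s$ steps without reaching level $2s$. Each step descends with probability at least $2/3$, so by Hoeffding's inequality this has probability at most $e^{-s/6}$.
* The walk on the subtree reaches level $2s$ and then climbs $s$ levels. This has probability at most $(2/3)^s$.

Since $s\ge10b$, the window contributes at most $C\delta+12s/H$. The sum over all windows is $O(\delta\log^2M+t_1/H)=o(1)$, which proves the claim.

*Step 3: their weight grows slowly.* Let $a_{v,t}$ be the total of $f_v^*-f_{v,t}$ on the late links, oriented toward node 1. We show that, whenever $v$ has an estimate,
$$a_{v,t}\ge(1-p)e^{-pt/H}-o(1).\tag{6}$$
For $t\le t_1$, this follows from (b) and Step 2.

For $t>t_1$, stop the walk on $\mathcal T$ when it is absorbed or first reaches a label at most $t_1$. Until then it agrees with the walk on $\mathcal T_\infty$. Suppose that it stops at a non-sink vertex $u$. The label of $u$ exceeds $t_1-B\ge B(D+5b)$, so all edges from $u$ to its children have value at least $1/3$ by Lemma 2. The edge above $u$ then has value $1-O(1/\bar d)$. By Property i) and Step 2, the walk goes on to end through a late link with probability $o(1)$.

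We next show that the walk stops within $n=\lceil pt\rceil$ steps with probability $1-o(1)$. In $n$ steps, the walk on $\mathcal T_\infty$ makes $O(n/\bar d)=o(t_1)$ upward steps on average. So with probability $1-o(1)$ it is absorbed or reaches depth $m=\lceil p(t-t_1/2)\rceil$. By Property iii) and Hoeffding's inequality, its first vertex at that depth lies in $\mathcal T$ with label above $t_1$ with probability at most $\exp(-p^2t_1^2/(2t))$. This is smaller than every power of $M$. By Markov's inequality and a union bound, w.h.p. the corresponding probability given the losses is $o(1)$ for all $v$ and $t$.

It follows that the total of $f_{v,t}$ on the late links is at most
$$\Pr\nolimits_v(\tau\le n,\ \text{the last link is late})+o(1).$$
Subtract this from the total of $f_v^*$, and use (b) with the Markov property at time $n$. This gives
$$a_{v,t}\ge(1-p)\Pr\nolimits_v(\tau>n)-o(1).$$
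Applying (5) to successive blocks of $t_1$ steps,
$$\Pr\nolimits_v(\tau>n)\ge(1-C\delta-t_1/H)^{\lceil n/t_1\rceil}\ge e^{-pt/H}-o(1).$$
This proves (6).

*Step 4: the excess error.* The flow $f_v^*-f_{v,t}$ sums to zero over the links of the reference. Its totals on the late and early links are therefore $a_{v,t}$ and $-a_{v,t}$. By (a) and the Cauchy–Schwarz inequality,
$$\|f_{v,t}-f_v^*\|^2\ge(1-o(1))\,a_{v,t}^2\Big(\frac1{(1-p)d_1}+\frac1{pd_1}\Big).$$
Together with (2), (6) and Lemma 3, this proves i).

For ii), symmetry forces $f_{v,t}$ to carry some amount $w$ on the link $(v,1)$ and to split the rest equally over the two-hop paths. Thus
$$\|f_{v,t}\|^2=w^2+\frac{2(1-w)^2}{M-2},\qquad R_v=\frac2M,$$
and it suffices to show that $w=O(1/M)$.

Without losses, labels drop by one at each step. At labels of at least 2, all edge values lie in $[1/2,1]$, and the edge to the sink has value 1. From such a vertex the information path moves to any given node with probability at most $2/(M-2)$, and to the sink with probability at least $1/M$. It therefore makes at most $M$ steps on average and visits copies of $v$ only $O(1)$ times on average. Each visit at a label of at least 2 ends the path with probability $O(1/M)$. The vertex with label 1 is a copy of $v$ with probability $O(1/M)$. Hence $w=O(1/M)$. ∎

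Theorems 1 and 2 place $T_a(\eta)$ between $\Omega(M)$ and $O(M\log M)$ on these networks, for every sufficiently small fixed $\eta$. This holds even for fixed $r$, when the hop diameter is bounded. If $v$ and the reference are at distance at least $r$ from the boundary, their degrees are asymptotically equal. The ratio then stays above $(1+p)/(2p)-o(1)$ for $o(M)$ slots. For the value $p=0.2$ used in [1], this is a factor of 3.

To attain the bound of Theorem 1, we use the following network. Its *core* $\mathcal K$ is any connected $d$-regular graph on $n$ nodes, with $d\ge3$ and diameter $D_0=O(\log n)$. One core node $g$ is joined to the reference by $k\ge2$ internally disjoint paths, called *routes*, each with $L$ links. We require
$$k^2\log^5n\le L\le n/k,\tag{7}$$
so that $n<M\le2n$.

**Theorem 3.** Fix $p\in(0,1)$ and consider model (1) on this network. Then $H=\Theta(dnL/k)$, with absolute constants for large $n$, and the following hold.

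i) From iteration $2L$ on, the synchronous algorithm has $\rho_v=1+o(1)$ at every node. Hence $T_s(\eta)\le2LB$ w.h.p. for each fixed $\eta$.

ii) W.h.p., at every slot $t$ of the asynchronous algorithm, at least half of the core nodes satisfy
$$\rho_v(t)\ge\frac k{10}\exp\Big(-\frac{72\,pkt}{dnL}\Big).\tag{8}$$

*Proof*: Core nodes have $L/k\le R_v\le L/k+D_0=(1+o(1))L/k$. Since $|\mathcal E|\le dn$, their hitting times are $O(dnL/k)$. A walk started inside a route leaves it within $L^2\le nL/k$ steps on average. Conversely, $f_g^*$ puts the whole core at potential $L/k$, so $h_g\ge dnL/k$. This gives the order of $H$.

For i), first let $v$ be a core node and let $t\ge L+\operatorname{dist}(v,g)$. By symmetry, both $f_{v,t}$ and $f_v^*$ carry $1/k$ on each route. So $\varphi=f_{v,t}-f_v^*$ is a circulation supported on the core.

Let $\psi(u)$ be the sum of $\varphi$ along the tree path from the root to $u$. Since $\varphi$ has zero divergence, $\psi$ is harmonic at complete non-sink vertices. Since $f_v^*$ is orthogonal to $\varphi$, Property ii) gives
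$$\|\varphi\|^2=\langle f_{v,t},\varphi\rangle=\mathbb E\,\psi(\text{final sink}).$$

Put $\ell'=L+D_0+5b$. Stop the walk at the first vertex $u$ that is either a sink or a copy of a core node with label at most $\ell'$. All earlier vertices are complete, so $\mathbb E\psi(u)=0$ by optional stopping.

If $u$ is not a sink, let $J$ be the number of levels that the walk later climbs above $u$. The edges above $u$ have value at least $1/3$, by Lemma 2 with $\ell_0=L$ and $B=1$. Hence $\mathbb EJ\le2$. The final route hangs from a copy of $g$ with label at least $L$, whose tree distance from $u$ is at most $2J+\ell'-L$. The function $\psi$ is constant along routes and changes by at most $\|\varphi\|$ across any edge. Therefore
$$\|\varphi\|^2\le(D_0+5b+4)\|\varphi\|.$$
So $\|\varphi\|=O(\log M)$, and (2) and (7) give $\rho_v(t)-1=O(kL^{-1}\log^2M)=o(1)$.

Now let $v$ lie on a route at distance $i$ from the reference, and let $t\ge2L$. As an electrical network, its computation tree is that of $g$ at iteration $t'=t-(L-i)\ge L$, with the root moved along one route. The walk from $v$ reaches $g$ before the reference with probability $i/L$, both on this tree and on $G$. Hence
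$$f_{v,t}-f_v^*=\frac iL\,(f_{g,t'}-f_g^*).$$
There are $i$ disjoint cuts of $k$ links between $v$ and the reference, so $R_v\ge i/k$. Again $\rho_v(t)-1=O(kL^{-1}\log^2M)$, which proves i).

For ii), assume $\mathcal G$. We may take $t\le M^5$, since the right side of (8) is less than one afterwards. Put $\Lambda=B(D_0+5b)=O(\log^2M)$.

The slots in which information first reaches $g$ along the $k$ routes are independent, and each is a sum of $L$ independent geometric variables. By the Berry–Esseen theorem, each falls in a given interval of length $\Lambda$ with probability $O(\Lambda/\sqrt L)$. For each route, condition on the earliest arrival among the others. A union bound shows that the second arrival follows the first within $\Lambda$ slots with probability $O(k\Lambda/\sqrt L)$, which is $o(1)$ by (7).

So w.h.p. one route, the *winner*, arrives in some slot $\ell_0$, and all the others arrive after slot $\ell'=\ell_0+\Lambda$. Let $v$ be a core node, and let $w$ be the amount that $f_{v,t}$ carries on the winner. If $t\le\ell'$, then either $w=1$ or $v$ has no estimate, and (8) holds. Suppose that $t>\ell'$.

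Delete from $\mathcal T$ the copies of routes that do not reach a sink, and replace each remaining copy by one edge of conductance $1/L$. This does not change the absorption probabilities. Until it first reaches a copy of a core node with label at most $\ell'$, the walk now moves as on the infinite $d$-regular tree. At each visit to a copy of $g$, it escapes absorption with probability at least
$$\frac{d}{d+k/L}\ge e^{-k/(dL)}.$$

The edge by which it first reaches such a label has value at least $1/3$ by Lemma 2, and all sinks below that edge belong to the winner. By Property i) and Jensen's inequality,
$$w\ge\tfrac13\,e^{-kY_v/(dL)}.\tag{9}$$
Here $Y_v$ is the expected number of visits, given the losses, that the unabsorbed walk on the $d$-regular tree makes to copies of $g$ belonging to $\mathcal T$.

That walk visits a given vertex at depth $m$ on average $\frac{d-1}{d-2}(d-1)^{-m}$ times. For $m\ge1$, the core has $d(d-1)^{m-1}$ non-backtracking walks of length $m$ that end at $g$. So each depth contributes at most 3 to $\sum_vY_v$.

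For $m\ge6pt$, Property iii) shows that a vertex at depth $m$ lies in $\mathcal T$ with probability at most $(ept/m)^m\le2^{-m}$. The depths beyond $6pt+7\log_2M$ thus contribute at most $6M^{-7}$ in expectation. W.h.p. they contribute at most 1 for every $t\le M^5$. Hence
$$\sum_{v\in\mathcal K}Y_v\le18pt+O(\log M),$$
and at least half of the core nodes have $Y_v\le36pt/n+o(1)$. For these nodes, (8) follows from (9), $\|f_{v,t}\|^2\ge Lw^2$ and $R_v\le(1+o(1))L/k$. ∎

## V. Extremal Examples

For $k\ge100$ and any fixed $\eta\le1$, Theorem 3 gives w.h.p.
$$T_s(\eta)=O(L\log M),\qquad T_a(\eta)\ge\frac{dnL}{72\,pk}\log\frac k{20}.$$
Cubic graphs of logarithmic diameter exist for all large even $n$ [17]. Each of the following choices satisfies (7) for large $n$.

| Core | $k$ | $L$ | $T_s$ | $T_a$ |
|---|---|---|---|---|
| cubic | $100$ | $\lceil\log^6n\rceil$ | $O(\log^7M)$ | $\Omega(M\log^6M)$ |
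| complete | $100$ | $\lceil\log^6n\rceil$ | $O(\log^7M)$ | $\Omega(M^2\log^6M)$ |
| complete | $100$ | $\lfloor n/100\rfloor$ | $O(M\log M)$ | $\Omega(M^3)$ |
| either | $\lfloor n^{1/4}\rfloor$ | $\lfloor n^{2/3}\rfloor$ | $O(M^{2/3}\log M)$ | $\Theta(p^{-1}H\log M)$ |

The first network has bounded degrees. The third shows that the general bound $O(M^3\log M)$, which follows from Theorem 1, is tight up to its logarithm. The last attains Theorem 1 up to an absolute constant, including the factors $1/p$ and $\log M$.

On every network, $T_s\ge D$ and $H\le2|\mathcal E|D$, so Theorem 1 gives $T_a/T_s=O(|\mathcal E|\log M)$ w.h.p. The first three examples have $T_a/T_s=\Omega(|\mathcal E|/\log M)$. Up to logarithmic factors, the worst-case cost of not waiting is therefore the number of links.

The proof of Theorem 3 ii) also covers two variations.

* It is unchanged if the links of the reference never lose a packet, since each arrival time still contains $L-1$ geometric terms. Protecting these links removes the cause of Theorem 2 i), but it does not improve the worst case.
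* It applies without any loss, taking $B=1$, if one route is shortened by $\Lambda+1$ links. The constants change by a factor $1+o(1)$. So waiting is not a general remedy either: synchronous BP needs $\Omega(M^3)$ iterations on some networks.

## VI. Conclusions

For the linearized clock model with identical links and independent losses, the worst-case time for the algorithm of [1] to approach the CRB is of order $p^{-1}H\log M$. The time is at least linear in $M$ on random geometric networks with $Mr^2\ge\log^4M$, and it can be cubic in general. The advantage over the synchronous algorithm observed on 25 nodes cannot be made into a theorem for all networks, since it already fails on large complete graphs.

Our lower bounds are asymptotic and do not contradict those simulations. A logarithmic gap remains for geometric networks and for the cubic bound. We have not determined the speed of the synchronous algorithm on geometric networks other than the complete graph.

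## Appendix: Proof of Lemma 3

Divide the square into a $Q\times Q$ grid of cells, with $Q=\lceil3/r\rceil$. Nodes in the same cell, or in two cells sharing a side, are adjacent. By the Chernoff bound and a union bound, w.h.p. every cell contains $\Theta(\bar d)$ nodes and every degree is $\Theta(\bar d)$. Hence $D\le2Q$.

For two adjacent nodes, the disc of radius $r/2$ about their midpoint is in range of both and meets the square in area $\Omega(r^2)$. The same bounds give $\Omega(\bar d)$ common neighbors.

Let $\mathcal L$ be the Laplacian of $G$ and $\mathcal L^+$ its pseudoinverse. Let $\xi$ be the difference of two probability vectors with entries $O(1/\bar d)$. We claim that
$$\xi^T\mathcal L^+\xi=O(\delta/\bar d).\tag{10}$$
By Thomson's principle, it suffices to construct a flow with divergence $\xi$ and squared norm $O(\delta/\bar d)$.

Inside a cell with $m$ nodes, send $(\xi_i-\xi_j)/m$ from $i$ to $j$. This leaves a divergence that is constant on each cell still to be routed, and it costs $O(\|\xi\|^2/\bar d)=O(\bar d^{-2})$. The $Q\times Q$ grid has resistance $O(\log Q)$ between any two vertices [14]. By convexity, the cell totals of $\xi$ can be routed on this grid at cost $O(\log Q)$. Spread the flow on each grid edge evenly over the $\Omega(\bar d^2)$ links between its two cells. This costs $O(\bar d^{-2}\log Q)$ and proves (10).

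Let $\mu_j$ be the uniform distribution on the neighbors of $j$. Route a unit flow from $v$ to $\mu_v$ directly, then to $\mu_1$ by (10), and then directly to node 1. The first and last parts share at most one link, so
$$\sqrt{R_v}\le\Big(\frac1{d_v}+\frac1{d_1}+\frac2{d_1d_v}\Big)^{1/2}+O\big(\sqrt{\delta/\bar d}\big).$$
This is the stated bound on $R_v$.

For the hitting times, let $e_1$ be the indicator vector of node 1, and put $\pi_j=d_j/(2|\mathcal E|)$ and $K=2|\mathcal E|/d_1$. The equations $h_1=0$ and $h_j=1+\langle\mu_j,h\rangle$ for $j\ne1$ give
$$\mathcal Lh=2|\mathcal E|(\pi-e_1),\qquad\langle\mu_1,h\rangle=K-1.$$
Since $\mathcal Le_1=d_1(e_1-\mu_1)$, the vector $h'=h+Ke_1$ satisfies $\mathcal Lh'=2|\mathcal E|(\pi-\mu_1)$. For $v\ne1$, therefore,
$$h_v-K+K\mu_v(1)=\langle\mu_v-\mu_1,h'\rangle=2|\mathcal E|\,(\mu_v-\mu_1)^T\mathcal L^+(\pi-\mu_1).$$
By (10) and the Cauchy–Schwarz inequality, the right side is $O(|\mathcal E|\delta/\bar d)=O(K\delta)$. Since $\mu_v(1)=O(1/\bar d)$, we obtain $h_v=(1+O(\delta))K$. Finally, $K=\Theta(M)$. ∎
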